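# An Approximation Algorithm for Convex Degree Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex Degree Deletion is a version of Bounded Degree Deletion in which large degrees are charged rather than forbidden. Fix a non-decreasing convex function $\varphi$ with $\varphi(0)=0$. Given a node-weighted graph and a bound $B$, how cheaply can we delete nodes so that the values of $\varphi$ at the remaining degrees add up to at most $B$?

Let $\sigma\ge1$ be the least integer such that, from degree $\sigma$ on, each increment of $\varphi$ is at most $\sigma$ times the preceding one. We give a deterministic $(4+\ln\max\{\sigma,9\})$-approximation algorithm, and we show that for large $\sigma$ a ratio of $\ln\sigma-O(\ln\ln\sigma)$ is NP-hard to achieve. If no such $\sigma$ exists, every constant ratio is NP-hard. In particular, hitting all but $B$ of the stars with $d+1$ leaves can be approximated within $\ln(d+1)+O(1)$, and bounding the $\ell_p$-norm of the degrees, for integer $p$, within $\ln p+O(1)$.

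For unit weights we also find a single set of $\log_{1+1/k}p+O(k)$ nodes that is at least as good as the best $k$ nodes for all $\varphi$ satisfying $j(\varphi(j)-\varphi(j-1))\le p\,\varphi(j)$ at once. For every fixed $k$, the leading term is optimal as $p\to\infty$.

## 1 Introduction

A *penalty* is a rational-valued function $\varphi$ on the non-negative integers such that $\varphi(0)=0$ and the increments $a_j=\varphi(j)-\varphi(j-1)$ satisfy $0\le a_1\le a_2\le\cdots$. An instance of Convex Degree Deletion consists of a simple graph $G=(V,E)$ on $n$ nodes, weights $w_v\ge0$, the values $\varphi(1),\dots,\varphi(n)$, and a bound $B\ge0$. A set $Z\subseteq V$ is feasible if

$$\Phi(Z):=\sum_{u\in V-Z}\varphi(\deg_{G-Z}(u))\le B .$$

We look for a feasible set of the smallest weight $w(Z)$.

Ebenlendr, Kolman and Sgall [8] view Bounded Degree Deletion as the problem of hitting all stars with $d+1$ leaves. They show that the ratio $d+2$, which holds for any family of sets of this size, can be improved to $O(\log d)$. Does this improvement survive if $B$ of the stars may be missed? This is Convex Degree Deletion with $\varphi(j)=\binom j{d+1}$. The case $B=0$ is Bounded Degree Deletion, and the case $d=0$ is Partial Vertex Cover. More generally, which property of a penalty is responsible for the logarithm?

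We show that the relevant quantity is the *stiffness* of $\varphi$,

$$\sigma(\varphi)=\min\{R\in\mathbb Z,\ R\ge1 \mid a_{j+1}\le R\,a_j\text{ for all }j\ge R\},$$

which is infinite if there is no such $R$. Here are some examples, with $y^+=\max\{y,0\}$ and $p$ a positive integer.

| $\varphi(j)$ | What $\Phi$ measures | $\sigma(\varphi)$ |
|---|---|---|
| $(j-d)^+$ | total excess of the degrees over $d$ | $d+1$ |
| $\binom j{d+1}$ | number of stars with $d+1$ leaves | $d+1$ |
| $j^p$ | $p$-th power of the $\ell_p$-norm of the degrees | $(1+o(1))\,p/\ln p$ |
| $2^j-1$ | number of stars of all sizes | $2$ |

Our main result, in Section 3, is a deterministic $(4+\ln\max\{\sigma,9\})$-approximation algorithm. The bound $B$ is respected exactly. In Section 4 we show that for every penalty of large finite stiffness this ratio is optimal up to an additive $O(\ln\ln\sigma)$, unless P = NP. The same reduction shows that, unless P = NP, a fixed penalty admits a constant ratio if and only if $a_{j+1}=O(a_j)$ as $j\to\infty$.

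The algorithm of [8] uses the fact that all degrees are $O(d)$ once the nodes with large fractional values are deleted. For $B>0$ this is no longer true, because good solutions may keep nodes of arbitrarily large degree. We turn these nodes to our advantage. Scaling up the fractional solution deletes them more often than necessary, and the penalty saved in this way pays for the rounding errors at their neighbors.

In Section 5 we show that for unit weights the algorithm need not know the penalty. The *elasticity* of $\varphi$ is the least $p\ge1$ such that $j\,a_j\le p\,\varphi(j)$ for all $j$. It is $d+1$ for the first two examples above and at most $p$ for the third. Given $k$ and $p$, we find one set of $\log_{1+1/k}p+O(k)\le(k+1)\ln p+O(k)$ nodes that is at least as good as the best $k$ nodes for every penalty of elasticity at most $p$. As a consequence, if $k$ deletions can bring the maximum degree down to $d$, then one set of $(k+1)\ln(d+1)+O(k)$ nodes is at least as good as the best $k$ nodes for *every* penalty. For fixed $k$, no smaller leading term than $\log_{1+1/k}p$ is possible, regardless of running time.

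We leave open whether non-convex functions admit a similar classification.

### Previous work and motivation

Okun and Barak [13] gave a $(2+\ln d)$-approximation algorithm for Bounded Degree Deletion. Ratios $O(\log d)$ were also obtained in [8] and by Guruswami and Lee [11]. The latter paper points out a matching lower bound that comes from Dominating Set in graphs of bounded degree [7]. We do not improve the ratio for this special case.

We know of no earlier work on the approximability of Convex Degree Deletion as such. Algorithms for partial covering [3, 9] give the ratio $d+2$ for counting stars, when $d$ is fixed. They give $p+1$ for $\varphi(j)=j^p$, which counts tuples of a node and $p$ of its neighbors. Our ratios are logarithmic in these bounds. The guarantee of Wolsey's greedy algorithm [16] grows with the degrees of the input graph. Chandrasekaran, Chekuri and Kulkarni [5] study the different problem of deleting nodes to bound the density, or the $p$-mean density, of *every* remaining subgraph.

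The closest result in spirit is due to Barman, Fawzi and Fermé [4]. They give tight ratios for maximum coverage with a sublinear concave utility function. There the budget is respected and the objective is approximated. We must reach the target value exactly, which leads to a different parameter.

Several of our tools are borrowed. The star inequalities and the initial thresholding come from [8]. Randomized rounding followed by repairs is a standard method for covering programs; see [6, 14]. Lemma 3.1 is a variant of pipage rounding [1], applied to pessimistic estimators as in [12]. Section 5 follows the plan of [11, 13] of first reducing the degrees and then proceeding greedily. It uses decreasing thresholds as in [2], and its goal is simultaneous optimization in the sense of [10].

In the applications discussed in [8], edges record inconsistencies in noisy data. A hard bound on the degree treats a node with $d+1$ inconsistencies in the same way as a node with a thousand. A convex penalty distinguishes the two, and the results of Section 5 allow it to be chosen after the data have been cleaned.

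## 2 Preliminaries and the linear programming formulation

We use the notation of [8]. The set of neighbors of $v$ in $A\subseteq V$ is $N^A(v)$, and its size is $\delta^A(v)$. A star is a pair $(u,L)$ with $\emptyset\ne L\subseteq N^V(u)$, and $\mathcal S_k$ is the set of stars with $|L|=k$.

We extend $\varphi$ linearly between consecutive integers. Put $a_0=0$ and $c_t=a_{t+1}-a_t\ge0$. Then

$$\varphi(y)=\sum_{t\ge0}c_t\,(y-t)^+\qquad\text{for all } y\ge0. \tag{1}$$

We write $\Phi_t$ for the function $\Phi$ that belongs to the penalty $(j-t)^+$, so that $\Phi=\sum_t c_t\Phi_t$.

The first three values of $\sigma$ in the table are obtained as follows. In the first two rows we have $a_d=0<a_{d+1}$, and $a_{j+1}\le(d+1)a_j$ for $j>d$. For $j^p$, writing $a_j=\int_{j-1}^jpy^{p-1}\,dy$ gives $(1+\frac1j)^{p-1}\le a_{j+1}/a_j\le(1+\frac1{j-1})^{p-1}$ for $j\ge2$, which yields the stated asymptotics.

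For a set function $f$ and $v\notin T$, the *gain* of $v$ at $T$ is $f(T)-f(T\cup\{v\})$. The function is *supermodular* if gains never increase as $T$ grows. In that case $f(T)-f(T\cup A)$ is at most the sum of the gains at $T$ of the nodes of $A-T$.

**Lemma 2.1** *Let $U\subseteq V$ and let $\psi_u$, $u\in U$, be penalties. Then $T\mapsto\sum_{u\in U-T}\psi_u(\delta^{U-T}(u))$ is non-increasing and supermodular on the subsets of $U$. In particular, $\Phi$ has both properties.*

**Proof.** Write $\delta=\delta^{U-T}$. The gain of $v$ at $T$ is

$$\psi_v(\delta(v))+\sum_{u\in N^{U-T}(v)}\bigl(\psi_u(\delta(u))-\psi_u(\delta(u)-1)\bigr). \tag{2}$$

All terms are non-negative. As $T$ grows, they can only decrease or disappear. $\square$

Our relaxation contains the star inequalities of [8] for all degree bounds $t=0,\dots,n-1$ together. They may be violated, at a price.

$$
\begin{aligned}
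\min\ \sum_{u\in V}w_ux_u&\\
\forall t,\ \forall i\ge1,\ \forall(u,L)\in\mathcal S_{t+i}:\qquad i\cdot x_u+\sum_{v\in L}x_v+z_{u,t}&\ge i\\
\sum_{u,t}c_t\,z_{u,t}&\le B\\
0\le x_u\le1,\qquad z_{u,t}&\ge0
\end{aligned}\tag{3}
$$

A feasible set $Z$ gives a solution of the same weight. Let $x$ be its indicator vector, let $z_{u,t}=(\delta^{V-Z}(u)-t)^+$ for $u\notin Z$, and let $z_{u,t}=0$ for $u\in Z$.

A star constraint can be rewritten as $\sum_{v\in L}(1-x_u-x_v)\le t(1-x_u)+z_{u,t}$, and in this form it holds trivially when $|L|\le t$. For given $u$ and $t$ it is therefore enough to test $L=\{v\in N^V(u)\mid x_u+x_v<1\}$. Hence (3) can be solved in polynomial time.

## 3 The approximation algorithm

We scale a solution of (3) by a factor $\alpha\approx\ln\sigma$ and consider deleting each node independently with the resulting probability. The fractional solution assigns a target degree to every node. If the target is at least the stiffness, the risk of exceeding it is outweighed by the chance of falling below it. If the target is smaller, exceeding it may be very expensive. We then either repair the node by deleting some of its neighbors, or charge the loss to neighbors of large degree. This bounds the weight and the penalty in expectation.

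To meet both bounds with one set, we use the following tool. For a set function $f$ on $U$ and $q\in[0,1]^U$, let $f(q)$ be the expectation of $f(T)$ when $T$ contains each $v$ independently with probability $q_v$.

**Lemma 3.1** *Let $\Psi$ and $\Gamma$ be non-increasing supermodular functions on the subsets of $U$, and let $C(T)=w(T)+\Gamma(T)$. Suppose that $\Psi(q)$ and $C(q)$ can be evaluated in polynomial time. Given a rational vector $q$, we can find in polynomial time a set $T$ with*

$$\Psi(T)\le\Psi(q)\qquad\text{and}\qquad C(T)\le C(q)+\max(\{0\}\cup\{w_v\mid q_v>0\}).$$

**Proof.** Suppose that $q_u$ and $q_v$ are both fractional, and fix all other coordinates. Both $\Psi$ and $C$ are then affine in each of $q_u,q_v$. By supermodularity, the coefficient of $q_uq_v$ in each of them is non-negative. So both functions are concave along any direction $(\xi,\eta)$ with $\xi\eta\le0$.

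Take the direction $(\partial_v\Psi,-\partial_u\Psi)$, or $(1,0)$ if both derivatives vanish. It satisfies $\xi\eta\le0$ because $\Psi$ is non-increasing. Along the line through $q$ in this direction, $\Psi$ is concave and has derivative zero at $q$, so it never exceeds $\Psi(q)$. The line meets the unit square in a segment, and by concavity $C$ is at most $C(q)$ at one of its ends. We move to this end, which makes one more coordinate integral.

When only one fractional coordinate $q_v$ is left, we raise it to 1. This does not increase $\Psi$, and it increases $C$ by at most $w_v$.

To control the size of the numbers, we always pair the coordinate left fractional by the last step, if any, with one that has not been changed yet. The new fractional value is then a ratio of two affine functions of the old one, with coefficients of polynomial length. Thus its length grows only by a polynomial additive term in each step. $\square$

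Fix an integer $R\ge\max\{\sigma(\varphi),9\}$, so that $a_{j+1}\le Ra_j$ for all $j\ge R$. Choose a rational $\lambda$ with $\ln R+1.95\le\lambda\le\ln R+2$, and let $\alpha=\lambda+1$. Since $2(\ln R+2)/R<0.95$, we have

$$\lambda\ge4\qquad\text{and}\qquad\lambda(1-1/R)^2\ge1+\ln R. \tag{4}$$

Fix a feasible solution $(x,z)$ of (3). Let $U=\{v\mid x_v<1/\alpha\}$, and let $q_v=\alpha x_v$ for $v\in U$. All nodes outside $U$ will be deleted. For $u\in U$ define

$$D_u=\delta^U(u),\qquad \mu_u=\frac1\lambda\sum_{v\in N^U(u)}q_v,\qquad y_u=D_u-\mu_u,$$

$$k_u=\lfloor\mu_u+1/R\rfloor,\qquad m_u=D_u-k_u .$$

We think of $y_u$ as the fractional degree of $u$, and of $m_u$ as its integral target. Since $\mu_u\le D_u/4$, we have $m_u\ge0$ and

$$D_u\le\tfrac43\,y_u. \tag{5}$$

**Lemma 3.2** $\sum_{u\in U}(1-x_u)\,\varphi(y_u)\le B$.

**Proof.** For $u\in U$ we have $1-x_u\ge\lambda/\alpha$, and so $\sum_{v\in N^U(u)}x_v=\lambda\mu_u/\alpha\le(1-x_u)\mu_u$. For an integer $t<y_u$, the constraint of the star $(u,N^U(u))$ with $i=D_u-t$ gives

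$$z_{u,t}\ge(1-x_u)(D_u-t)-(1-x_u)\mu_u=(1-x_u)(y_u-t).$$

Now multiply by $c_t$, sum over $t$ and $u$, and use (1). $\square$

Let $T\subseteq U$ contain each $v$ independently with probability $q_v$, and let $X_u=\delta^T(u)$. Thus $\mathbf E[X_u]=\lambda\mu_u$. Put

$$H_u=\sum_{j=0}^{k_u-X_u}R^j ,$$

where an empty sum is zero. The next lemma contains all the probabilistic estimates we need.

**Lemma 3.3** *For every $u\in U$:*

*(i) If $k_u\ge1$, then $\mathbf E[R^{k_u-X_u}]\le1/e$.*

*(ii) $\mathbf E[H_u]\le k_u+1-\mu_u$.*

**Proof.** We omit the index $u$. Let $\varepsilon=1/R$, $\Lambda=\lambda(1-\varepsilon)$ and $f=(\mu-k)^+$, so that $0\le f<1-\varepsilon$. By independence,

$$\mathbf E[R^{-X}]=\prod_{v\in N^U(u)}\bigl(1-(1-\varepsilon)q_v\bigr)\le e^{-\Lambda\mu}.$$

By (4) we have $e^{-\Lambda(1-\varepsilon)}\le\varepsilon/e$. So the inequality $e^{-\Lambda s}\le1-s$ holds at $s=0$ and at $s=1-\varepsilon$. By convexity it holds at $s=f$.

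If $k=0$, then $f=\mu$ and $H\le R^{-X}$, and (ii) follows. If $k\ge1$, then $\mu\ge k-\varepsilon+f\ge k(1-\varepsilon)+f$. Therefore

$$\mathbf E[R^{k-X}]\le R^k(\varepsilon/e)^k\,e^{-\Lambda f}\le(1-f)/e .$$

This proves (i). Since $H\le\frac R{R-1}R^{k-X}\le e\,R^{k-X}$, it also gives $\mathbf E[H]\le1-f\le k+1-\mu$. $\square$

We now single out the nodes that need special care.

**Definition 3.4** *A node $u\in U$ is* high *if $y_u\ge R$, and* low *otherwise. It is* critical *if $k_u\ge1$ and $m_u<R$. A critical node is* compensated *if the values $q_v$ of its high neighbors add up to at least 1, and* repairable *otherwise.*

*For a critical node $u$, let $\bar\varphi_u$ be the penalty that agrees with $\varphi$ up to $m_u$ and has all further increments equal to $a_{m_u}$. Let $\psi_u=\bar\varphi_u$ if $u$ is repairable, and $\psi_u=\varphi$ for all other $u\in U$.*

**Lemma 3.5** *Every repairable node $u$ has at least $k_u$ low neighbors. The set $Q_u$ of the $k_u$ lightest ones satisfies*

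$$w(Q_u)\le2\sum_{v\in N^U(u),\ v\text{ low}}w_vx_v .$$

**Proof.** We have $\mu_u\ge k_u-1/R\ge\frac89k_u$. So the values $q_v$ of the low neighbors add up to at least

$$\lambda\mu_u-1\ge\left(\tfrac89\lambda-1\right)k_u\ge\tfrac\alpha2\,k_u ,$$

where the last step uses $\lambda\ge4$. Hence the numbers $2x_v$ of the low neighbors lie in $[0,1]$ and add up to at least $k_u$. Among all vectors with these two properties, the indicator vector of $Q_u$ has the least weight. $\square$

The two functions to which we apply Lemma 3.1 are

$$\Psi(T)=\sum_{u\in U-T}\psi_u(\delta^{U-T}(u)),\qquad \Gamma(T)=\sum_{u\text{ repairable}}w(Q_u)\,R^{\,k_u-1-\delta^T(u)} .$$

The first will bound the final penalty, and the second the weight of the repairs.

**Lemma 3.6** $\Gamma(q)\le\sum_{v\in U}w_vx_v$.

**Proof.** By (5), a low node has fewer than $4R/3$ neighbors in $U$. Lemmas 3.3 (i) and 3.5 give

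$$\Gamma(q)\le\frac2{eR}\sum_{v\text{ low}}D_v\,w_vx_v\le\frac8{3e}\sum_{v\in U}w_vx_v ,$$

and $8<3e$. $\square$

**Lemma 3.7** $\Psi(q)\le B$.

**Proof.** Fix $u\in U$ and omit the index. Let $Y=\delta^{U-T}(u)=m+k-X$. Let $g=\bar\varphi_u$ if $u$ is critical, and $g=\varphi$ otherwise. We claim that

$$g(Y)\le\varphi(m)+a_m(H-1). \tag{6}$$

If $X>k$, then $Y\le m-1$ and $H=0$, so (6) holds. If $X=k$, it holds with equality. If $X<k$, then $k\ge1$, so either $u$ is critical or $m\ge R$. In both cases the $j$-th increment of $g$ above $m$ is at most $R^ja_m$. Summing over $j=1,\dots,k-X$ gives (6).

By Lemma 3.3 (ii) and the convexity of $\varphi$,

$$\mathbf E[g(Y)]\le\varphi(m)+a_m(k-\mu)=\varphi(m)+a_m(y-m)\le\varphi(y).$$

We have $\psi_u=g$ unless $u$ is compensated. If it is, then $m<R$, and so $a_{m+j}\le a_{R+j-1}\le R^{j-1}a_R$ for $j\ge1$. Hence

$$\psi_u(Y)-g(Y)\le\sum_{j=1}^{k-X}a_{m+j}\le\frac{a_R\,R^{k-X}}{R-1}.$$

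By Lemma 3.3 (i), the expectation of the right-hand side is at most $a_R/(e(R-1))$.

Let $K$ be the number of compensated nodes. The event $u\notin T$ is independent of $X_u$, and thus

$$\Psi(q)\le\sum_{u\in U}(1-q_u)\varphi(y_u)+\frac{K\,a_R}{e(R-1)} .$$

Since $q_u-x_u=\frac\lambda\alpha q_u\ge\frac45q_u$, Lemma 3.2 shows that the sum is at most $B-\frac45\sum_{v\text{ high}}q_v\varphi(y_v)$.

It remains to check that this saving covers the last term. By the definition of compensated nodes, $K\le\sum_{v\text{ high}}q_vD_v$. For a high node $v$, using (5),

$$\varphi(y_v)\ge a_R(y_v-R+1)\ge\frac{a_R\,y_v}R\ge\frac{3a_RD_v}{4R}.$$

Consequently,

$$\frac{K\,a_R}{e(R-1)}\le\frac{4R}{3e(R-1)}\sum_{v\text{ high}}q_v\varphi(y_v)\le\frac3{2e}\sum_{v\text{ high}}q_v\varphi(y_v),$$

and $3/(2e)<4/5$. $\square$

We can now assemble the algorithm.

**Theorem 3.8** *Given an instance of Convex Degree Deletion and an integer $R\ge\max\{\sigma(\varphi),9\}$, a deterministic polynomial time algorithm finds a feasible set of weight at most $4+\ln R$ times the optimum.*

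**Proof.** If the empty set is feasible, we output it. Otherwise we try every node $v^*$ in the role of the heaviest node of an optimal solution, and we keep the best result. For a given $v^*$, we add to (3) the constraints $x_{v^*}=1$ and $x_v=0$ for all $v$ with $w_v>w_{v^*}$. If this program is feasible, let $(x,z)$ be an optimal solution and $LP$ its value. For the correct $v^*$, the value $LP$ is at most the optimum.

The function $\Psi$ is non-increasing and supermodular by Lemma 2.1. So is $\Gamma$, because the gain of $v$ in the term of a neighbor $u$ is a non-negative multiple of $R^{-\delta^T(u)}$. Each term of either function depends only on whether $u\in T$ and on $\delta^T(u)$. The distribution of $\delta^T(u)$ can be computed by dynamic programming. Thus Lemma 3.1 applies, and by Lemmas 3.6 and 3.7 it returns a set $T$ with

$$\Psi(T)\le B,\qquad w(T)+\Gamma(T)\le(\alpha+1)\sum_{v\in U}w_vx_v+w_{v^*}.$$

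We output

$$Z=(V-U)\ \cup\ T\ \cup\bigcup\{Q_u\mid u\text{ is repairable and }\delta^T(u)<k_u\}.$$

Every repairable node $u\notin Z$ has degree at most $m_u$ in $G-Z$, and $\psi_u$ agrees with $\varphi$ up to $m_u$. So every $u\notin Z$, repairable or not, satisfies

$$\varphi(\delta^{V-Z}(u))=\psi_u(\delta^{V-Z}(u))\le\psi_u(\delta^{U-T}(u)).$$

Hence $\Phi(Z)\le\Psi(T)\le B$, and $Z$ is feasible.

The sets $Q_u$ included in $Z$ have total weight at most $\Gamma(T)$. The nodes outside $U$ have $\alpha x_v\ge1$, and one of them is $v^*$, with $\alpha x_{v^*}\ge2$. Therefore $w(V-U)+w_{v^*}\le\alpha\sum_{v\notin U}w_vx_v$. Altogether $w(Z)\le(\alpha+1)LP\le(4+\ln R)LP$. $\square$

For $\varphi(j)=\binom j{d+1}$ the ratio is $4+\ln\max\{d+1,9\}$, even if $d$ is part of the input. For $\varphi(j)=j^p$ it is $\ln p-\ln\ln p+O(1)$ as $p\to\infty$.

## 4 The hardness of approximation

We use the following result of Chlebík and Chlebíková [7], which builds on the work of Trevisan [15]. There is a constant $C_0$ such that, for every sufficiently large fixed $\Delta$, it is NP-hard to approximate Minimum Dominating Set in graphs of maximum degree at most $\Delta$ within $\ln\Delta-C_0\ln\ln\Delta$.

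**Theorem 4.1** *There are absolute constants $C_1$ and $r_0$ with the following property. For every fixed penalty $\varphi$ and every integer $r$ with $r_0\le r<\sigma(\varphi)$, it is NP-hard to approximate Convex Degree Deletion with penalty $\varphi$ within $\ln r-C_1\ln\ln r$. This holds even for bipartite graphs with unit weights.*

**Proof.** Since $r<\sigma(\varphi)$, there is some $j\ge r$ with $a_{j+1}>ra_j$. Let $b=\lfloor r/\ln r\rfloor$ and $M=\lfloor j/b\rfloor\ge1$. Let $G_0=(V_0,E_0)$ be a graph of maximum degree at most $b-1$.

The graph $G$ contains the nodes of $V_0$, with no edges among them. For every $h\in V_0$ we add $M$ *test nodes*, each adjacent to $h$ and to all neighbors of $h$ in $G_0$. We attach private leaves to each test node until its degree is exactly $j+1$. The nodes of $V_0$ have degree at most $Mb\le j$, so only the test nodes have degree above $j$. Let

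$$B=\Phi(\emptyset)-a_{j+1}M|V_0|\ge0 .$$

Deleting a dominating set of $G_0$ lowers the degree of every test node. Hence every dominating set is feasible.

Conversely, let $Z$ be feasible, and regard deleted nodes as having degree 0. Deleting $Z$ lowers the sum of the degrees by at most $2(j+1)|Z|$. The first unit of decrease at a test node saves $a_{j+1}$, and every other unit saves at most $a_j$. If $\nu$ test nodes keep degree $j+1$, feasibility gives

$$a_{j+1}M|V_0|\le a_{j+1}(M|V_0|-\nu)+2(j+1)a_j|Z| .$$

Using $j+1\le2Mb$, we obtain $\nu\le2(j+1)|Z|/r\le4M|Z|/\ln r$.

Consider a node $h$ of $G_0$ that is not dominated by $Z\cap V_0$. Either $Z$ contains a test node of $h$ or a leaf of such a test node, or all $M$ test nodes of $h$ keep degree $j+1$. The first case occurs for at most $|Z-V_0|$ nodes $h$, and the second for at most $\nu/M$. Adding all these nodes to $Z\cap V_0$ gives a dominating set of size at most $(1+4/\ln r)|Z|$.

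Thus a $\rho$-approximation for our problem yields a $\rho(1+4/\ln r)$-approximation for Dominating Set with $\Delta=b-1$. Since $\ln(b-1)=\ln r-O(\ln\ln r)$, the theorem follows. $\square$

If $\sigma$ is large and finite, we take $r=\sigma-1$ and match Theorem 3.8 up to an additive $O(\ln\ln\sigma)$. If $\sigma$ is infinite, then $r$ can be arbitrarily large, and every constant ratio is NP-hard.

## 5 One solution for many penalties

In this section all weights are 1. The algorithm is combinatorial, and its input does not include a penalty.

**Theorem 5.1** *Given a graph $G$ and integers $1\le k\le n$ and $p\ge1$, we can find in deterministic polynomial time a set $Z$ with*

$$|Z|\le7k+\lceil\log_{1+1/k}(6p)\rceil$$

*such that $\Phi(Z)\le\Phi(Z^*)$ for every penalty of elasticity at most $p$ and every set $Z^*$ of at most $k$ nodes.*

**Proof.** The algorithm has three phases. For the analysis, fix $\varphi$ and $Z^*$.

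*Phase 1.* For $b=1,\dots,n$, let $F_b$ be an inclusion-maximal set of edges of maximum degree at most $b$. Let $A_b$ be the set of nodes of degree exactly $b$ in $F_b$. By maximality, every edge of $G-A_b$ lies in $F_b$, so $G-A_b$ has maximum degree at most $b-1$. Take the least $b$ with $|A_b|\le3k$; it exists because $A_n=\emptyset$.

If $b=1$, we output $A_1$, which leaves no edges. Otherwise let $\Delta=b-1$, choose $A'\subseteq A_\Delta$ with $|A'|=3k$, and put $Z_0=A_b\cup A'$. Then $|Z_0|\le6k$, and $G-Z_0$ has maximum degree at most $\Delta$.

The degrees in $F_\Delta$ of the nodes of $A'$ add up to $3k\Delta$. Deleting $Z^*$ removes at most $k\Delta$ edges of $F_\Delta$, and so it lowers this sum by at most $2k\Delta$. Counting deleted nodes as having degree 0, the nodes of $A'$ thus have average degree at least $\Delta/3$ in $G-Z^*$. By Jensen's inequality they contribute at least $3k\varphi(\Delta/3)$ to $\Phi(Z^*)$. Therefore

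$$\Phi(Z_0\cup Z^*)\le\Phi(Z^*)-3k\,\varphi(\Delta/3). \tag{7}$$

*Phase 2.* Let $g_t(Z,v)$ be the gain of $v$ at $Z$ for the function $\Phi_t$. By (2),

$$g_t(Z,v)=(\delta^{V-Z}(v)-t)^++\bigl|\{u\in N^{V-Z}(v)\mid\delta^{V-Z}(u)>t\}\bigr| .$$

This is non-increasing in $t$, and it is at most $2\Delta$ for $Z\supseteq Z_0$.

Let $\ell=\lceil\log_{1+1/k}(6p)\rceil$ and $\theta_i=2\Delta(1+1/k)^{-i}$. For $i=1,\dots,\ell$ we consider all pairs $(v,\tau)$ with $\tau\ge0$ an integer and $g_\tau(Z_{i-1},v)\ge\theta_i$. We choose a pair with the largest $\tau$ and let $Z_i=Z_{i-1}\cup\{v\}$. If there is no pair, we let $Z_i=Z_{i-1}$. We claim that

$$\Phi_t(Z_i)\le\Phi_t(Z_0\cup Z^*)+k\theta_i\qquad\text{for all }t\ge0\text{ and }0\le i\le\ell. \tag{8}$$

For $i=0$ this follows from supermodularity. For $i\ge1$ there are two cases.

If a pair $(v,\tau)$ was chosen and $t\le\tau$, then $\Phi_t$ decreases by at least $\theta_i$ in this step. Since $k\theta_{i-1}-\theta_i=k\theta_i$, the claim follows by induction.

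Otherwise all gains $g_t(Z_{i-1},\cdot)$ are smaller than $\theta_i$. By supermodularity and monotonicity,

$$\Phi_t(Z_i)\le\Phi_t(Z_{i-1})\le\Phi_t(Z_{i-1}\cup Z^*)+k\theta_i\le\Phi_t(Z_0\cup Z^*)+k\theta_i .$$

*Phase 3.* Starting from $Z_\ell$, we delete a node of currently maximum degree, and we do so $k$ times, stopping early if no edges remain. The resulting set $Z$ has the required size. If $G-Z$ has no edges, then $\Phi(Z)=0$ and we are done.

Otherwise let $D\ge1$ be the maximum degree of $G-Z$. Each of the last $k$ nodes had degree at least $D$ when it was deleted. So for $t<D$, (8) gives

$$\Phi_t(Z)\le\Phi_t(Z_0\cup Z^*)+k\theta_\ell-k(D-t).$$

For $t\ge D$ we have $\Phi_t(Z)=0$. We multiply by $c_t$ and sum over $t<D$. Using $\sum_{t<D}c_t=a_D$ together with (1) and (7), we get

$$\Phi(Z)\le\Phi(Z^*)+k\bigl(\theta_\ell\,a_D-\varphi(D)-3\varphi(\Delta/3)\bigr).$$

Finally, $\theta_\ell\le\Delta/(3p)$ and $a_D\le p\,\varphi(D)/D$, so $\theta_\ell\,a_D\le\frac\Delta3\cdot\frac{\varphi(D)}D$. If $D\ge\Delta/3$, this is at most $\varphi(D)$. If $D<\Delta/3$, it is at most $\varphi(\Delta/3)$ by convexity. In both cases $\Phi(Z)\le\Phi(Z^*)$. $\square$

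**Corollary 5.2** *Suppose that some $k$ nodes can be deleted from $G$ so that the maximum degree becomes at most $d$. Then the set $Z$ computed for $p=d+1$ satisfies $\Phi(Z)\le\Phi(Z^*)$ for every penalty and every $Z^*$ with $|Z^*|\le k$.*

**Proof.** The penalty $(j-t)^+$ has elasticity $t+1$, so $\Phi_t(Z)\le\Phi_t(Z^*)$ for all $t\le d$ and all such $Z^*$. In particular $\Phi_d(Z)=0$, and hence $\Phi_t(Z)=0$ for all $t\ge d$. Now use $\Phi=\sum_tc_t\Phi_t$. $\square$

The sum of the $s$ largest degrees in $G-Z$ equals $\min_t(st+\Phi_t(Z))$. So the corollary also shows that, for every $s$, this sum is at most the corresponding sum in $G-Z^*$.

Our last theorem shows that the leading terms in Theorem 5.1 and Corollary 5.2 are optimal for every fixed $k$. It also shows that elasticity cannot be replaced by stiffness in Theorem 5.1.

**Theorem 5.3** *Fix $k\ge1$. For every sufficiently large integer $p$ there is a forest of maximum degree at most $p$ with the following property. Suppose that $\Phi(Z)\le\Phi(Z^*)$ for all sets $Z^*$ of $k$ nodes and all penalties of elasticity at most $p$ and stiffness at most 2. Then $|Z|\ge(1-o(1))\log_{1+1/k}p$, where $o(1)$ refers to $p\to\infty$.*

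**Proof.** Let $g=\lceil\log_2p\rceil$, $s_1=g$ and $s_{i+1}=\lfloor(1+1/g)s_i\rfloor$. Let $L$ be the last index with $s_L\le p/4$. Since $(1+\frac1{2g})s_i\le s_{i+1}\le2s_i$, we have $L=O(g^2)$ and $s_L\ge p/8$. For $i\le L$ let $t_i=p-ig$, which is at least $p/2$ for large $p$.

The forest has $k$ trees on each *level* $i=1,\dots,L$. A tree on level $i$ has a root with $s_i$ children, which we call *middle nodes*. Each middle node has $t_i-1$ leaves attached to it, so its degree is $t_i$.

Let $\varphi^{(i)}$ be the penalty with increments $a_j=\min\{1,2^{j-t_i}\}$ for $j\ge1$. Its stiffness is at most 2. Its elasticity is at most $t_i\le p$, because $\varphi^{(i)}(j)\ge a_j$ for $j\le t_i$, and $\varphi^{(i)}(j)\ge j-t_i+1\ge j/t_i$ for $j>t_i$. Deleting the $k$ roots on level $i$ lowers the total penalty for $\varphi^{(i)}$ by at least $ks_i$.

We bound the gain (2) of a single node $v$ at the empty set, for the penalty $\varphi^{(i)}$. The term of $v$ itself is at most $\varphi^{(i)}(p)\le Lg+2$. The neighbors that are roots or leaves contribute at most $p\,2^{-p/4}\le1$ in total. The neighbors that are middle nodes contribute at most 1 if $v$ is a leaf, and at most $p\,2^{-g}\le1$ if $v$ is a root on a level greater than $i$. If $v$ is a root on a level at most $i$, they contribute at most $\deg(v)$.

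We may assume that $|Z|\le\log_{1+1/k}p$. Put $W_0=kg+(Lg+4)|Z|$, so that $W_0=O(g^4)$. By supermodularity and the assumption on $Z$, for every $i\le L$,

$$ks_i\le W_0+\sum\{\deg(v)\mid v\in Z\text{ is a root on a level at most }i\}. \tag{9}$$

List the roots in $Z$ as $v_1,\dots,v_N$ in order of non-decreasing level, and let $W_h=W_{h-1}+\deg(v_h)$. If $v_h$ is on level 1, then $\deg(v_h)=g\le W_{h-1}/k$. If it is on level $i+1$, then (9) gives $ks_i\le W_{h-1}$, and so $\deg(v_h)=s_{i+1}\le(1+1/g)W_{h-1}/k$. In both cases Bernoulli's inequality yields $W_h\le(1+1/k)^{1+1/g}\,W_{h-1}$.

On the other hand, (9) for $i=L$ gives $W_N\ge p/8$. Therefore

$$|Z|\ge N\ge\frac{\log_{1+1/k}\bigl(p/(8W_0)\bigr)}{1+1/g}=(1-o(1))\log_{1+1/k}p .\qquad\square$$
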